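# A short proof of the oracle property for the fusion of categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptively weighted $L_1$-penalty on all differences of dummy coefficients identifies the true clusters of categories, and the estimates of the remaining differences are asymptotically normal. This is the main theoretical result of Gertheiss and Tutz (2010). Here it is derived from one elementary inequality, evaluated at two points. No limit of the objective function, no derivative or subgradient, and no preliminary consistency result for the penalized estimate is needed. The argument also gives the distance to the oracle estimate, and it extends to ordinal and multiple predictors.

## 1. Introduction

Since the Lasso [Tibshirani (1996)] and the Fused Lasso [Tibshirani et al. (2005)], $L_1$-penalties have been a common way to select a model while fitting it. Such a procedure has the *oracle property* [Fan and Li (2001)] if it behaves asymptotically as though the true model had been known. Zou (2006) obtained this property for the Lasso by means of data-dependent weights. Bondell and Reich (2009) and Gertheiss and Tutz (2010) transferred the idea to the levels of a factor, and Viallon et al. (2016) treated penalties on general graphs.

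To fix ideas, consider one factor with levels $0,\ldots,k$, where $k$ is fixed. On level $i$ there are $n_i$ observations of the form
$$
y=\alpha^*+\beta_i^*+\epsilon ,\qquad \beta_0^*=0,
$$
and $n=\sum_i n_i$. The errors are independent and identically distributed, with mean zero and variance $0<\sigma^2<\infty$. Levels with the same value of $\beta_i^*$ form a *true cluster*. A proof of the oracle property has to answer two questions:

- Why are the estimates within a true cluster exactly equal?
- Why does the penalty have a negligible effect on the differences between clusters?

Gertheiss and Tutz (2010, Proposition 1) start with the second question. Following Zou (2006), they find the limit of a rescaled objective function and pass to its minimizer, in the manner of Knight and Fu (2000). Convergence in distribution does not give exact equalities, so the first question then requires a separate argument based on derivatives.

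We take the questions in the order listed. Comparing the estimate with its own cluster averages answers the first. Comparing it with the cluster averages of the data answers the second.

Comparisons of this kind have a history. Fan and Li (2001) set the irrelevant coefficients to zero within a $\sqrt n$-neighborhood of the truth. The closest work is that of Ke, Fan and Wu (2015) and Ma and Huang (2017), who average over true clusters to show that the oracle estimate is a local minimizer under a concave fusion penalty; see also Yoshida, Momoki and Kawano (2026). The averaging idea is taken from these articles. Behind it is the principle of exact penalization [Clarke (1983)], and our starting point is a "basic inequality" in the sense of Bühlmann and van de Geer (2011). What we add is the observation that, with class sizes as averaging weights, the comparison applies directly to the global minimizer, wherever it lies. The other steps of the usual proofs can then be dropped.

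Section 2 introduces the notation and explains the argument, and Section 3 compares it with earlier ones. Statements and complete proofs are in the Appendix. They use none of the results cited above.

## 2. Adaptive fusion of categories

### 2.1. Unordered categories

The estimate minimizes the residual sum of squares plus $\lambda_n\sum_{i>j}w_{ij}|\beta_i-\beta_j|$, with an unpenalized intercept. It is convenient to use the class means $\mu_i=\alpha+\beta_i$ as parameters. This leaves the differences $\theta_{ij}=\beta_i-\beta_j=\mu_i-\mu_j$ unchanged and removes the special role of level $0$.

The ordinary least squares estimate of $\mu$ is the vector $\bar y=(\bar y_0,\ldots,\bar y_k)^T$ of empirical class means. Put
$$
\langle u,v\rangle=\sum_i n_iu_iv_i,\qquad \|u\|^2=\langle u,u\rangle,\qquad |u|_\infty=\max_i|u_i| .
$$
The residual sum of squares is $\|\mu-\bar y\|^2$ plus a term free of $\mu$. Hence the estimate $\hat\mu$ minimizes
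$$
Q(\mu)=\|\mu-\bar y\|^2+\lambda_n\sum_{i>j}w_{ij}|\mu_i-\mu_j|,\qquad w_{ij}=\frac{\phi_{ij}(n)}{|\bar y_i-\bar y_j|}, \tag{1}
$$
with given factors $\phi_{ij}(n)>0$. If $\bar y_i=\bar y_j$, we use the convention $\infty\cdot 0=0$, so that the infinite weight imposes $\mu_i=\mu_j$. On the subspace where it is finite, $Q$ is strictly convex and coercive, so $\hat\mu$ exists and is unique.

Let $V$ be the space of vectors that are constant on each true cluster. The orthogonal projection $\Pi$ onto $V$ takes weighted averages:
$$
(\Pi u)_i=\sum_{j\in B}n_ju_j\Big/\sum_{j\in B}n_j\qquad\text{for $i$ in the true cluster $B$.}
$$
In particular, $\Pi\bar y$ is the *oracle estimate*, which pools all observations from a true cluster.

The argument can now be described in words. Let $r$ be the largest gap between two entries of $\hat\mu$ in the same true cluster. Replacing $\hat\mu$ by $\Pi\hat\mu$ moves no entry by more than $r$. This costs at most $O_p(\sqrt n)\,r$ in fit and $O_p(\lambda_n)\,r$ in penalty between clusters. It saves the whole penalty within clusters, which is at least of order $\lambda_n\sqrt n\,r$. Since $\hat\mu$ cannot be improved, $r$ must be zero. Once $\hat\mu$ lies in $V$, only weights of order one pull it away from $\Pi\bar y$, and they move it by $O_p(\lambda_n/n)$. The details are given in the proof of Proposition 1.

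### 2.2. Ordered categories and multiple inputs

For an ordinal predictor only adjacent levels are compared in the penalty, and for several predictors the individual penalties are added. Both cases have the form
$$
(y-X\beta)^T(y-X\beta)+\lambda_n\sum_{e\in E}w_e|a_e^T\beta|,\qquad w_e=\frac{\phi_e(n)}{|a_e^T\tilde\beta|}. \tag{2}
$$
Here $\beta\in\mathbb R^p$ includes the intercept if there is one, $\tilde\beta$ is the ordinary least squares estimate, and $(a_e)_{e\in E}$ is a fixed finite family of vectors, possibly linearly dependent. The same two comparisons apply, with less explicit constants; see Proposition 2.

### 2.3. Refitting procedures

Gertheiss and Tutz (2010) recommend refitting the selected model by ordinary least squares. Whenever the selection is correct, the refit equals the oracle estimate. Our proof of correct selection only needs $\lambda_n\to\infty$ and $\lambda_n/n\to0$. The refitted estimate therefore has the oracle property on this whole range, which is wider than the original one. For the ordinary adaptive Lasso, the behavior under such larger penalties is known from Pötscher and Schneider (2009) and Amann and Schneider (2018).

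## 3. Illustration and comparison

### 3.1. An illustrative example

With two levels one can check that the two comparisons lose nothing in order of magnitude. Let $\phi_{10}=1$, $D=\bar y_1-\bar y_0$ and $m=n_0n_1/n$, where $n_0/n$ has a limit in $(0,1)$. Minimizing over the intercept reduces (1) to $m(\theta-D)^2+\lambda_n|\theta|/|D|$. For $D\ne0$ this gives
$$
\hat\theta=D\Bigl(1-\frac{\lambda_n}{2mD^2}\Bigr)_+ .
$$

If $\theta^*=0$, then $mD^2\to_d\sigma^2\chi_1^2$. Thus $P(\hat\theta=0)\to1$ if and only if $\lambda_n\to\infty$, which is the condition used in the first comparison.

If $\theta^*\ne0$ and $\lambda_n/n\to0$, then $\hat\theta-D=-\lambda_n/(2mD)$ with probability tending to one. This is of exact order $\lambda_n/n$, which is the bound given by the second comparison.

### 3.2. Comparison of proofs

We know of three established routes to results of this type.

*Limit of the criterion.* This is the route of Zou (2006), Bondell and Reich (2009) and Gertheiss and Tutz (2010). It determines the limit of each penalty term by cases. It then needs a theorem on minimizers of random convex functions whose limit takes the value $+\infty$. For exact fusion, Gertheiss and Tutz go on to sort the estimated coefficients, choose a data-dependent reference category, and differentiate while keeping fused coefficients together.

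*Localization.* The route of Fan and Li (2001) has three stages: a rate of convergence, sparsity within the resulting neighborhood, and an expansion of the estimating equations. The fusion arguments of Ke, Fan and Wu (2015) and Ma and Huang (2017) for concave penalties are also local. They use the fact that such a penalty is constant for large differences, which is false for (1).

*Optimality certificates.* One can solve the problem restricted to the true model and then construct subgradients showing that the solution is optimal without the restriction; see Wainwright (2009) for the Lasso and Sun, Toh and Yuan (2021) for convex clustering. This requires an analysis of the restricted solution, as well as a choice and a bound for the subgradient of each pair within a cluster.

The proof below uses only the inequality $Q(\hat\mu)\le Q(v)$, for two explicit vectors $v$. Its tools are the triangle inequality, orthogonal projection, the central limit theorem for sample means and Slutsky's theorem. Signs, orderings and ties among the estimated coefficients play no role.

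## 4. Summary and discussion

The oracle property for the fusion of categories follows from two comparisons, and each of the two conditions on the tuning parameter belongs to one of them. The condition $\lambda_n\to\infty$ forces fusion within true clusters. The condition $\lambda_n/\sqrt n\to0$ makes the remaining shrinkage negligible.

As in the original result, the number of levels and the true coefficients are fixed. Uniformity in the coefficients is not claimed; it fails already for the ordinary adaptive Lasso [Pötscher and Schneider (2009)].

## Appendix

### Asymptotic properties for the unordered case

All pairs $(i,j)$ below have $i>j$. With $\hat\mu$ from (1) and $\hat\theta_{ij}=\hat\mu_i-\hat\mu_j$, let
$$
\mathcal C=\{(i,j):\theta^*_{ij}\ne0\},\qquad \mathcal C_n=\{(i,j):\hat\theta_{ij}\ne0\}.
$$
A subscript $\mathcal C$ selects the differences indexed by $\mathcal C$.

**Proposition 1.** *Assume that $n_i/n\to c_i\in(0,1)$ and $\phi_{ij}(n)\to q_{ij}\in(0,\infty)$ for all levels and pairs. If $\lambda_n\to\infty$ and $\lambda_n/\sqrt n\to0$, then*

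(a) $\sqrt n(\hat\theta_{\mathcal C}-\theta^*_{\mathcal C})\to_d N(0,\Sigma)$,

(b) $P(\mathcal C_n=\mathcal C)\to1$.

*Here $\Sigma$ is the covariance matrix of $(Z_{B(i)}-Z_{B(j)})_{(i,j)\in\mathcal C}$, where $B(i)$ is the true cluster of level $i$ and the $Z_B\sim N(0,\sigma^2/\sum_{i\in B}c_i)$ are independent. For* (b) *it suffices that $\lambda_n\to\infty$ and $\lambda_n/n\to0$.*

**Remarks.** Parts (a) and (b) are Proposition 1 of Gertheiss and Tutz (2010), under the same assumptions. The matrix $\Sigma$ is the asymptotic covariance matrix of the oracle differences.

If the model is fitted without an intercept, fix the coordinate $\mu_0$ at zero, replace $\bar y_0$ by zero, and let $\Pi$ set the entries in $B(0)$ to zero. The proof then applies word for word, with $Z_{B(0)}=0$. This variant is also contained in Proposition 2.

**Proof of Proposition 1.** Define
$$
\eta=|\bar y-\mu^*|_\infty,\qquad W=\sum_{(i,j)\in\mathcal C}w_{ij},\qquad w=\min_{(i,j)\notin\mathcal C}w_{ij},\qquad r=\max_{(i,j)\notin\mathcal C}|\hat\mu_i-\hat\mu_j|,
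$$
with $w=\infty$ and $r=0$ if all pairs are in $\mathcal C$. We have
$$
\eta=O_p(n^{-1/2}),\qquad W=O_p(1),\qquad 1/w=O_p(n^{-1/2}). \tag{3}
$$
Indeed, $\bar y_i$ has variance $\sigma^2/n_i$, while $|\bar y_i-\bar y_j|$ has a positive limit in probability for pairs in $\mathcal C$ and is at most $2\eta$ for the other pairs. We work on the event $W<\infty$, whose probability tends to one.

Let $v\in V$. The pairs outside $\mathcal C$ contribute nothing to $Q(v)$ and at least $\lambda_nwr$ to $Q(\hat\mu)$. For each pair in $\mathcal C$, the triangle inequality gives $|v_i-v_j|\le|\hat\mu_i-\hat\mu_j|+2|\hat\mu-v|_\infty$. So $Q(\hat\mu)\le Q(v)$ implies
$$
\|\hat\mu-\bar y\|^2-\|v-\bar y\|^2+\lambda_nwr\;\le\;2\lambda_nW\,|\hat\mu-v|_\infty . \tag{4}
$$

*First take $v=\Pi\hat\mu$.* Each $v_i$ is an average of entries of $\hat\mu$ from the cluster of $i$, so $d=\hat\mu-v$ satisfies $|d|_\infty\le r$. Moreover, $d$ is orthogonal to $v-\mu^*\in V$. Hence
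$$
\|\hat\mu-\bar y\|^2-\|v-\bar y\|^2=\|d\|^2+2\langle d,\mu^*-\bar y\rangle\ge-2n\eta r ,
$$
and (4) yields
$$
\lambda_nw\,r\le2(n\eta+\lambda_nW)\,r .
$$
By (3), the ratio $2(n\eta+\lambda_nW)/(\lambda_nw)$ is $O_p(\lambda_n^{-1}+n^{-1/2})=o_p(1)$. Therefore $P(r=0)\to1$.

*Now take $v=\Pi\bar y$.* If $r=0$, then $\hat\mu\in V$, and by Pythagoras' theorem the left side of (4) equals $\|\hat\mu-v\|^2\ge(\min_in_i)\,|\hat\mu-v|_\infty^2$. Thus, with probability tending to one,
$$
|\hat\mu-\Pi\bar y|_\infty\le\frac{2\lambda_nW}{\min_in_i}=O_p(\lambda_n/n). \tag{5}
$$

The values of $\Pi\bar y$ on the true clusters are means of disjoint samples. By the central limit theorem, $\sqrt n(\Pi\bar y-\mu^*)\to_d(Z_{B(i)})_{i=0,\ldots,k}$. If $\lambda_n/\sqrt n\to0$, then by (5) the vector $\sqrt n(\hat\mu-\mu^*)$ has the same limit, and taking differences gives (a).

If $\lambda_n/n\to0$, then (5) gives $\hat\mu\to_p\mu^*$, so $P(\mathcal C\subseteq\mathcal C_n)\to1$. Since $r=0$ means $\mathcal C_n\subseteq\mathcal C$, part (b) follows. $\square$

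### Asymptotic properties for the ordered case and multiple inputs

Let $\hat\beta$ minimize (2) in the model $y=X\beta^*+\epsilon$, with fixed $p$ and the same convention for infinite weights. Write $\theta_e=a_e^T\beta$, $\mathcal C=\{e:\theta_e^*\ne0\}$ and $\mathcal C_n=\{e:\hat\theta_e\ne0\}$.

**Proposition 2.** *Assume that $X^TX/n\to G$ with $G$ positive definite, that $X^T\epsilon/\sqrt n\to_dN(0,\sigma^2G)$, and that $\phi_e(n)\to q_e\in(0,\infty)$ for all $e$. If $\lambda_n\to\infty$ and $\lambda_n/\sqrt n\to0$, then*

(a) $\sqrt n(\hat\theta_{\mathcal C}-\theta^*_{\mathcal C})\to_d N(0,\Sigma)$,

(b) $P(\mathcal C_n=\mathcal C)\to1$.

*The matrix $\Sigma$ is the same as for least squares under the constraints $\theta_e=0$, $e\notin\mathcal C$. For* (b) *it suffices that $\lambda_n\to\infty$ and $\lambda_n/n\to0$.*

**Remarks.** Dummy variables are bounded. For independent, identically distributed errors, the assumption on $X^T\epsilon$ therefore follows from the one on $X^TX$ by Lindeberg's theorem.

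For a single factor, the assumption on $X^TX$ follows from $n_i/n\to c_i>0$. Choosing the first differences for the $\theta_e$ thus gives the ordinal result of Gertheiss and Tutz (2010, Proposition 3). For several factors, some condition on the joint design is necessary, since marginal frequencies do not exclude two identical factors.

**Proof of Proposition 2.** Now let
$$
\|u\|^2=u^TX^TXu,\qquad \rho(u)=\max_{e\notin\mathcal C}|a_e^Tu|,\qquad V=\{u:\rho(u)=0\},
$$
where an empty maximum is zero. Let $\Pi$ be the projection onto $V$ that is orthogonal with respect to $\|\cdot\|$.

For large $n$, the norm $\|\cdot\|/\sqrt n$ is equivalent to the Euclidean norm, with constants free of $n$. Also, $\rho$ and the Euclidean distance to $V$ are norms on the finite-dimensional space $\mathbb R^p/V$, and so they are equivalent. Hence there is a constant $K$ such that, for all large $n$ and all $u$ and $e$,
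$$
|a_e^Tu|\le K\|u\|/\sqrt n,\qquad \|u-\Pi u\|\le K\sqrt n\,\rho(u). \tag{6}
$$

Put $r=\rho(\hat\beta)$, $W=\sum_{e\in\mathcal C}w_e$ and $w=\min_{e\notin\mathcal C}w_e$. Since $\tilde\beta-\beta^*=(X^TX)^{-1}X^T\epsilon=O_p(n^{-1/2})$, we have $\|\tilde\beta-\beta^*\|=O_p(1)$, $W=O_p(1)$ and $1/w=O_p(n^{-1/2})$. On the event $W<\infty$, the argument for (4) and the first bound in (6) give, for every $v\in V$,
$$
\|\hat\beta-\tilde\beta\|^2-\|v-\tilde\beta\|^2+\lambda_nwr\le K\lambda_nW\|\hat\beta-v\|/\sqrt n . \tag{7}
$$

First take $v=\Pi\hat\beta$ and $d=\hat\beta-v$. As before, the difference of squares equals $\|d\|^2+2\langle d,\beta^*-\tilde\beta\rangle$, which is at least $-2\|d\|\,\|\tilde\beta-\beta^*\|$. By (6), $\|d\|\le K\sqrt n\,r$, so
$$
\lambda_nw\,r\le\bigl(2K\sqrt n\,\|\tilde\beta-\beta^*\|+K^2\lambda_nW\bigr)\,r .
$$
The bracket divided by $\lambda_nw$ is $O_p(\lambda_n^{-1}+n^{-1/2})$. Hence $P(r=0)\to1$.

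If $r=0$, take $v=\Pi\tilde\beta$, the least squares estimate in $V$. Then (7) and Pythagoras' theorem give $\|\hat\beta-\Pi\tilde\beta\|\le K\lambda_nW/\sqrt n$. Consequently $\hat\beta-\Pi\tilde\beta=O_p(\lambda_n/n)$.

Finally, let the columns of $U$ be a basis of $V$. Then
$$
\sqrt n(\Pi\tilde\beta-\beta^*)=U\Bigl(U^T\frac{X^TX}{n}U\Bigr)^{-1}U^T\frac{X^T\epsilon}{\sqrt n}\;\to_d\;N\bigl(0,\sigma^2U(U^TGU)^{-1}U^T\bigr),
$$
where all terms are zero if $V=\{0\}$. If $\lambda_n/\sqrt n\to0$, then $\sqrt n(\hat\beta-\beta^*)$ has the same limit, which gives (a). If $\lambda_n/n\to0$, then $\hat\beta\to_p\beta^*$, which together with $P(r=0)\to1$ gives (b). $\square$
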